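# A Sharp Threshold at Which Factor-Assisted Federated Learning Swaps Shared and Personalized Neurons in Random Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning often divides a layer into shared and client-specific neurons. The FedFac method of Wang, Tang and Li (2023) retains the principal factors that explain a fraction $\kappa$ of the variance of the stacked client weights, and declares the best explained neurons to be shared. We determine when this rule is right for a layer of independent isotropic sub-Gaussian neurons whose width and input dimension grow proportionally. Shared neurons are correlated across clients, and personalized neurons are independent across clients. For every fixed number of clients, at least two, there is a single threshold $\kappa^*\in(0,1]$. Below it the two groups are ranked perfectly. Above it every personalized neuron is ranked ahead of every shared neuron. For exactly shared neurons we characterize when $\kappa^*<1$. The threshold tends to $1/2$ for narrow layers and to an explicit Marchenko–Pastur integral for many clients. It can be arbitrarily small, so no fixed $\kappa$ is safe. Subtracting the cutoff eigenvalue from the retained eigenvalues removes the reversal throughout the model, and subtracting any smaller fixed fraction of it does not.

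## 1. Introduction

In federated learning, clients train a model together while keeping their data (McMahan et al., 2017). When their distributions differ, it is common to average some parameters and keep the others local. Wang, Tang and Li (2023) make this division neuron by neuron in their FedSplit framework. Their convergence and generalization theorems take the division as known.

To find the division, they propose FedFac. The server stacks the copies of each neuron held by the clients and runs a factor analysis with the neurons as variables. It keeps enough factors to explain a fraction $\kappa$ of the variance. A neuron is declared shared if its *communality*, the part of its variance that these factors explain, is large. The evidence that this recovers the true division is empirical. We ask how far it can be turned into a guarantee.

An informal example shows the obstacle. Take many clients, and suppose that each shared neuron is one random vector in $\mathbb R^d$ copied to all of them, while personalized neurons are drawn afresh for each client. After stacking, a personalized neuron is almost orthogonal to all other neurons and contributes an eigenvalue near one. Two shared neurons keep their chance correlation of order $d^{-1/2}$, however many copies are stacked. Their eigenvalues therefore spread to both sides of one. So the shared neurons account for the smallest eigenvalues as well as the largest, and a rule that discards the smallest factors takes variance away from exactly these neurons.

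We prove the following for random layers with independent isotropic neurons and width proportional to input dimension (Assumption 1).

1. For each fixed number $C\ge2$ of clients and each positive cross-client correlation, one threshold $\kappa^*\in(0,1]$ separates perfect recovery from complete reversal (Theorem 1).
2. If the shared neurons are noisy and the stacked matrix is tall, then $\kappa^*<1$. For exactly shared neurons we give a necessary and sufficient condition. We also compute $\kappa^*$ in two limits (Theorem 2).
3. A small change of the loadings gives perfect recovery for every $\kappa$, and the amount of this change cannot be reduced by a constant factor (Theorem 3).

The main step is to show that the limiting spectral densities seen by a shared neuron and by a personalized neuron cross at most twice, for all parameter values.

Section 2 discusses earlier work. Section 3 states the threshold results, Section 4 treats two modifications of the rule, and Section 5 evaluates the threshold for common layer shapes. Section 6 concludes. All proofs are in the appendices.

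## 2. Related Work

### 2.1 Split-personalization models

Layer-wise divisions were studied by Arivazhagan et al. (2019) and Collins et al. (2021). Mishchenko et al. (2023) analyze optimization for a given division into global and local parameters. Other methods choose the personalized parameters from data, for instance by importance scores (Chen et al., 2026). We know of no earlier theorem on whether the rule of Wang et al. (2023) recovers a planted division.

### 2.2 Subspace recovery and clustering by covariance

With Gaussian weights and exact sharing, our stacked neurons follow the haystack model of Lerman et al. (2015). Shared neurons are inliers in a subspace, and personalized neurons are isotropic outliers. Coherence Pursuit (Rahmani and Atia, 2017) separates such points by sums of absolute or squared correlations. Kammoun and Couillet (2023) analyze kernel clustering of Gaussian classes that differ in covariance. These works concern scores that succeed, whereas we locate the point at which a truncated spectral score changes direction. The squared-correlation score is the case $f(x)=x^2$ of Theorem 3(a).

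### 2.3 Spectra of Gram matrices

Fixed-point equations for Gram matrices with a variance profile or with several classes of columns are well known (Hachem et al., 2007; Benaych-Georges and Couillet, 2016). Lemma 1 is of this type, and we claim no novelty for it. Its uniqueness argument is the usual hyperbolic contraction (see Ajanki et al., 2017). Studying a density through the inverse of its transform goes back to Marchenko and Pastur (1967) and Silverstein and Choi (1995). The passage from two crossings to convex inequalities is the cut criterion of Karlin and Novikoff (1963). The new ingredient is the bound on the number of crossings (Lemma 3).

## 3. The Recovery Threshold of FedFac

### 3.1 Problem formulation

Consider one layer with $m$ neurons and input dimension $d$. Let $\mathbf w_{kj}\in\mathbb R^d$ be the weight vector of neuron $j$ at client $k\in[C]$, and let $S\subset[m]$ be the unknown set of shared neurons.

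**Assumption 1 (Random layer).** Fix $C\ge2$ and $\rho\in(0,1]$. The weights are
$$
\mathbf w_{kj}=\begin{cases}\sqrt\rho\,\boldsymbol\varepsilon_{0j}+\sqrt{1-\rho}\,\boldsymbol\varepsilon_{kj},&j\in S,\\ \boldsymbol\varepsilon_{kj},&j\notin S,\end{cases}
$$
where the coordinates of all the vectors $\boldsymbol\varepsilon_{kj}$ are independent copies of a fixed sub-Gaussian variable with mean zero and variance one. As $m\to\infty$, we have $m/d\to\gamma\in(0,\infty)$ and $|S|/m\to p\in(0,1)$.

When $\rho=1$, shared neurons are identical across clients, as in FedSplit. A value $\rho<1$ models noise in the local estimates. We write
$$
y=p\gamma,\qquad c_1=\frac{p\gamma}{C},\qquad c_0=\frac{(1-p)\gamma}{C},\qquad c=c_0+c_1 .
$$
Thus $y$ is the number of shared neurons per input dimension.

### 3.2 Decomposition by communalities

Let $Z\in\mathbb R^{Cd\times m}$ have the stacked vector $(\mathbf w_{1j},\dots,\mathbf w_{Cj})$ as its $j$th column. Let $R$ be the Gram matrix of the columns after each is scaled to unit length. Denote its eigenvalues by $\ell_1\ge\dots\ge\ell_m$ and its orthonormal eigenvectors by $\mathbf v_i=(v_{ij})_{j\le m}$. Given $\kappa\in(0,1)$, the number of factors and the communalities are
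$$
G=\min\Big\{n:\sum_{i\le n}\ell_i\ge\kappa m\Big\},\qquad \nu_j=\sum_{i\le G}\ell_i v_{ij}^2. \tag{1}
$$
FedFac declares neuron $j$ shared if $\nu_j$ reaches a chosen threshold.

Wang et al. (2023, Section 4.1) also describe an iteration for the loading matrix $\hat A$, in which $R$ is replaced by $R-\hat\Sigma$ with $\hat\Sigma=R-\hat A\hat A^\top$. As written, it leaves their principal-component initialization unchanged and returns (1). The classical principal-axis method (Harman, 1976) keeps only the diagonal of $\hat\Sigma$. We treat that version in Section 4.2.

**Definition 1 (Correct and reversed scores).** Scores $a_1,\dots,a_m$ are *correct* if, almost surely,
$$
\liminf_{m\to\infty}\Big(\min_{j\in S}a_j-\max_{j\notin S}a_j\Big)>0 .
$$
They are *reversed* if this holds with $S$ and its complement exchanged.

With correct scores, some threshold returns $S$ exactly. With reversed scores, any threshold that shares even one neuron of $S$ also shares every personalized neuron.

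### 3.3 Theoretical properties

**Theorem 1 (Recovery or reversal).** *Under Assumption 1 there is a number $\kappa^*=\kappa^*(C,\rho,\gamma,p)\in(0,1]$ such that the communalities (1) are correct for every $\kappa\in(0,\kappa^*)$ and reversed for every $\kappa\in(\kappa^*,1)$.*

The proof is in Appendix B. There is no range of $\kappa$ in which the ranking is only partly right, and $\kappa^*$ does not depend on the law of the entries. The next result locates it. Let $\mathrm{MP}_y$ be the Marchenko–Pastur law, with density $\sqrt{(4y-(x-1-y)^2)_+}/(2\pi yx)$ and an atom of mass $(1-1/y)_+$ at zero.

**Theorem 2 (Location of the threshold).** *Suppose Assumption 1 holds.*

*(a) If $\rho<1$ and $\gamma<C$, then $\kappa^*<1$.*

*(b) If $\rho=1$, then $\kappa^*<1$ if and only if*
$$
y+\frac{c_0+\sqrt{c_0^2+4c}}{2}<2\sqrt{y+c_0}. \tag{2}
$$

*(c) As $C\to\infty$ with $\rho,\gamma,p$ fixed,*
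$$
\kappa^*\to\kappa_\infty:=\int_1^\infty(1-\rho+\rho x)\,\mathrm{MP}_y(dx).
$$

*(d) As $\gamma\to0$ with $C,\rho,p$ fixed, $\kappa^*\to1/2$.*

The proof is in Appendix C. The limit $\kappa_\infty$ increases with $\rho$, so exact sharing is its most favorable case. The measure $x\,\mathrm{MP}_y(dx)$ is the semicircle law with mean $1+y$ and variance $y$. Hence
$$
\kappa_\infty=\frac12+\frac{\sqrt{y(4-y)}}{4\pi}+\frac1\pi\arcsin\frac{\sqrt y}{2}\qquad(\rho=1,\ y\le4), \tag{3}
$$
and $\kappa_\infty=\rho+(1-\rho)/y$ for $y\ge4$.

The last value can be arbitrarily small. Therefore every $\kappa\in(0,1)$ gives reversed scores on some instance of Assumption 1. Part (b) shows how far the recovery claim extends without noise: with many clients, the boundary for validity at all $\kappa$ is four shared neurons per input dimension. Part (d) shows that many clients are not needed for failure. Even with two clients and exact sharing, any fixed $\kappa>1/2$ fails on sufficiently narrow layers.

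## 4. Modified Decompositions

### 4.1 Decomposition with shrunken loadings

The reversal is caused by the jump of the function $x\mathbb 1\{x\ge\ell_G\}$ that defines (1). For $\theta\in[0,1]$, replace the loading vector $\sqrt{\ell_i}\,\mathbf v_i$ by $\sqrt{\ell_i-\theta\ell_G}\,\mathbf v_i$. The communalities become
$$
\nu_j^{(\theta)}=\sum_{i\le G}(\ell_i-\theta\ell_G)\,v_{ij}^2 .
$$
Probabilistic PCA makes a similar subtraction, using the mean of the discarded eigenvalues (Tipping and Bishop, 1999).

**Theorem 3 (Full shrinkage is sufficient and necessary).** *Suppose Assumption 1 holds.*

*(a) The scores $\nu_j^{(1)}$ are correct for every $\kappa\in(0,1)$. So are the scores $f(R)_{jj}$, for every continuous strictly convex $f$ on $[0,\infty)$.*

*(b) If $\rho<1$, $\gamma<C$ and $0\le\theta<1$, then the scores $\nu_j^{(\theta)}$ are reversed for all $\kappa$ sufficiently close to one.*

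The proof is in Appendix D. The repaired rule uses the same eigenvectors as FedFac and needs no further communication. Thus the retained factors contain the true division even when (1) reverses it.

### 4.2 Principal-axis iteration

Keep $G$ from (1) and set $\Psi_0=0$. Let $L_n$ be the part of the spectral decomposition of $R-\Psi_n$ that belongs to its $G$ largest eigenvalues, and set $\Psi_{n+1}=\operatorname{diag}(R-L_n)$. For this version we prove a more limited statement.

**Proposition 4 (Persistence of the reversal).** *Suppose Assumption 1 holds with $y\le1$, and let $1-p(1-\kappa_\infty)<\kappa<1$. For every fixed $n$, the scores $(L_n)_{jj}$ are reversed for all sufficiently large $C$.*

The proof is also in Appendix D.

## 5. Thresholds for Common Layers

The table evaluates (3) for $p=1/2$. Its entries are asymptotic values under Assumption 1, not measurements on trained networks.

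| Layer shape | $y$ | $\kappa_\infty$ at $\rho=1$ |
|---|---|---|
| $3\times3$ convolution, equal input and output channels | $1/18$ | $0.575$ |
| Dense, proportions $784\to200$ | $100/784$ | $0.613$ |
| Dense, square | $1/2$ | $0.720$ |

Wang et al. (2023) tune $\kappa$ over $\{0.5,0.75,0.85,0.9,0.95\}$. For each shape in the table, each $\rho$ and all large $C$, the last four values give reversed scores. For the convolutional shape, Proposition 4 applies to the last three.

These conclusions do not contradict their simulation, which is not an instance of Assumption 1. There the personalized neurons of a client have a common mean, and the shared neurons are concentrated on a subset of the coordinates.

## 6. Conclusion and Discussion

For independent isotropic neurons, the communality rule has a single threshold between perfect recovery and complete reversal. No fixed explained-variance level gives a recovery guarantee over this model. Subtracting the cutoff eigenvalue gives one at every level.

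Our results concern recovery of the division, not test accuracy, and trained neurons need not be independent or isotropic. We make no claim at $\kappa=\kappa^*$. The principal-axis iteration run to convergence at fixed $C$ remains open, as does the case in which personalized neurons are also correlated across clients.

## Appendix A. The Limiting Spectral Measures

Let $D=Cd$, $P_1=C^{-1}\mathbf 1\mathbf 1^\top\otimes I_d$ and $P_2=I-P_1$. Put
$$
q_1=\tfrac1C,\quad q_2=1-\tfrac1C,\quad \sigma_1=1+\rho(C-1),\quad\sigma_2=1-\rho,\quad \beta=\rho^2(C-1)c_1 .
$$
The projection $P_i$ has rank $q_iD$. Column $j$ of $Z$ has covariance $\Sigma_j=\sigma_1P_1+\sigma_2P_2$ if $j\in S$, and $\Sigma_j=I$ otherwise. Note that $\sum q_i\sigma_i=1$ and $c_1\sum q_i\sigma_i^2=c_1+\beta$.

We use two standard facts about a vector $\boldsymbol\varepsilon$ and an $n\times m$ matrix $E$ with independent, centered, unit-variance sub-Gaussian entries. The constant $K_0$ depends only on the sub-Gaussian norm.

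* For every matrix $M$ and $t>0$, $\ \mathbb P(|\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon-\operatorname{tr}M|>t)\le2\exp\big(-K_0^{-1}\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big)$ (Rudelson and Vershynin, 2013).
* With probability at least $1-2e^{-m}$, $\ \|E^\top E/n-I\|\le K_0\max\{\sqrt{m/n},\,m/n\}$ (Vershynin, 2018, Theorem 4.6.1).

**Lemma 1.** *There are compactly supported probability measures $\mu_1,\mu_0$ on $[0,\infty)$, both of mean one, such that almost surely, for every continuous $f$,*
$$
\max_{j\in S}\Big|f(R)_{jj}-\int f\,d\mu_1\Big|\to0,\qquad \max_{j\notin S}\Big|f(R)_{jj}-\int f\,d\mu_0\Big|\to0 .
$$
*For $\operatorname{Im}z>0$, the transforms $g_a(z)=\int(z-x)^{-1}\mu_a(dx)$ form the only solution with $\operatorname{Im}g_0,\operatorname{Im}g_1<0$ of*
$$
\frac1{g_0}=z-\sum_{i=1}^2 q_iu_i,\qquad \frac1{g_1}=z-\sum_{i=1}^2 q_i\sigma_iu_i,\qquad \frac1{u_i}=1-c_1\sigma_ig_1-c_0g_0. \tag{4}
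$$

*Proof.* We begin with uniqueness. For two points in the same open half-plane, upper or lower, let $\delta(a,b)=|a-b|^2/(\operatorname{Im}a\operatorname{Im}b)$. Real Möbius maps preserve $\delta$. By Cauchy–Schwarz, $\delta(\sum\alpha_ia_i,\sum\alpha_ib_i)\le\max_i\delta(a_i,b_i)$ for nonnegative weights that are not all zero. Adding $z$ to two distinct points of the upper half-plane strictly decreases $\delta$. Two distinct solutions $g,g'$ would therefore satisfy $\max_a\delta(g_a,g'_a)<\max_a\delta(g_a,g'_a)$, which is impossible.

Let $\mathbf x_j$ be the columns of $Z/\sqrt D$, and let $K=Z^\top Z/D$. The two facts above give $\|K\|=O(1)$ and $\max_j|K_{jj}-1|\to0$ almost surely. Hence $\|R-K\|\to0$, and it suffices to treat $K$.

Put $U=z(z-ZZ^\top/D)^{-1}$, and define $U_j$ in the same way with column $j$ removed. Write $g_{(j)}=[(z-K)^{-1}]_{jj}$. The Schur complement and Sherman–Morrison formulas give
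$$
\frac1{g_{(j)}}=z-\mathbf x_j^\top U_j\mathbf x_j,\qquad U=I+\sum_jg_{(j)}U_j\mathbf x_j\mathbf x_j^\top. \tag{5}
$$
The matrix $U_j$ is independent of $\mathbf x_j$. Both $U$ and $U_j$ have norm at most $|z|/\operatorname{Im}z$, and they differ by rank one. By the first fact, almost surely and uniformly in $j$,
$$
\mathbf x_j^\top P_iU_j\mathbf x_j=D^{-1}\operatorname{tr}(\Sigma_jP_iU)+o(1).
$$
So the first identity in (5) shows that the $g_{(j)}$ agree up to $o(1)$ within each group. Set $u_i=\operatorname{tr}(P_iU)/(q_iD)$, and take the trace of the second identity against $P_i$. Then the two group averages satisfy (4) up to $o(1)$.

Apply this on a countable dense set of $z$. Compactness and uniqueness give the stated convergence. The means equal one because $R_{jj}=1$. ∎

The system (4) has a rational parametrization. Let $A=c_1\sigma_1+c_0$ and $B=c_1\sigma_2+c_0$, so that $A>B\ge c_0>0$. Define
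$$
N(\omega)=(\omega-A)(\omega-B),\qquad h(\omega)=\omega\,(N(\omega)+\beta),\qquad \chi(\omega)=\frac{q_1\sigma_1}{\omega-A}+\frac{q_2\sigma_2}{\omega-B},
$$
$$
\xi(\omega)=\omega(1+\chi(\omega)),\qquad \zeta(\omega)=\xi(\omega)\Big(1-\frac{\beta c_0}{h(\omega)}\Big)=(1+\chi(\omega))\Big(\omega-\frac{\beta c_0}{N(\omega)+\beta}\Big).
$$
The finite poles of $\zeta$ lie among the poles of $\chi$ and the roots of $N+\beta$. Every pole of $\chi$ is a pole of $\zeta$, since the last factor equals $c_1\sigma_1$ at $A$ and $c_1\sigma_2$ at $B$. For $\omega=X+iY$ we have $\operatorname{Im}h(\omega)=Y\,Q(\omega)$, where
$$
Q(\omega)=h'(X)-Y^2=3X^2-2(A+B)X+AB+\beta-Y^2 .
$$

**Lemma 2.** *Let $r=g_1-g_0$ and $\omega(z)=(1+c_0r)/g_1$.*

*(i) For $\operatorname{Im}z>0$ we have $\operatorname{Im}\omega>0$ and*
$$
r=\beta g_1^2g_0u_1u_2,\qquad r\,(h(\omega)-\beta c_0)=\beta,\qquad zg_1=1+\chi(\omega),\qquad z(1+c_0r)=\xi(\omega). \tag{6}
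$$
*In particular, $\zeta(\omega(z))=z$.*

*(ii) The function $\omega$ extends continuously and injectively to $\mathbb R$, with $\omega(x)=x+O(1)$ at infinity. The set $\mathcal S=\{x:\operatorname{Im}\omega(x)>0\}$ is a bounded open subset of $(0,\infty)$.*

*(iii) The measures $x\,\mu_a(dx)$ have continuous densities that vanish off $\mathcal S$. The density for $a=1$ is positive on $\mathcal S$. On $\mathcal S$, the density $\varphi$ of $x\,(\mu_1-\mu_0)(dx)$ has the sign of $Q(\omega(x))$. Moreover,*
$$
\int\varphi\,dx=0,\qquad\int x\varphi\,dx=\beta,\qquad \mu_1\{0\}\ge\mu_0\{0\}. \tag{7}
$$

*(iv) For each component $(x',x'')$ of $\mathcal S$, the arc $\omega([x',x''])$ and its mirror image in the real axis form a Jordan curve that encloses a pole of $\zeta$.*

*Proof.* (i) From (4),
$$
\frac1{g_0}-\frac1{g_1}=\rho q_2(u_1-u_2),\qquad u_1-u_2=\rho Cc_1g_1u_1u_2 .
$$
These give the first identity. The last equation in (4) can be written as
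$$
1/u_1=g_1(\omega-A),\qquad 1/u_2=g_1(\omega-B). \tag{8}
$$
Hence $rN=\beta g_0$, that is, $r(N+\beta)=\beta g_1$. Multiplying by $\omega$ gives the second identity. The third follows from (4) and (8), and multiplying it by $\omega$ gives the fourth. Finally, $\chi(\omega)=\int x(z-x)^{-1}\mu_1(dx)$ has negative imaginary part, which forces $\operatorname{Im}\omega>0$.

(ii) The cluster set of $\omega$ at a real point $x$ is connected and lies in the finite set $\zeta^{-1}(x)$. This set does not contain $\infty$. So $\omega$ extends continuously, and $\zeta(\omega(x))=x$ gives injectivity. By its definition, $\omega$ is real for $x<0$ and for large $x$, and it equals $x+O(1)$ at infinity.

(iii) The function $\omega$ avoids the poles of $\chi$. Thus the transforms $zg_1-1=\chi(\omega)$ and $zr=(\xi(\omega)-z)/c_0$ of $x\mu_1$ and $x(\mu_1-\mu_0)$ are continuous up to $\mathbb R$. They are real off $\mathcal S$. Stieltjes inversion gives the densities. On $\mathcal S$, the second identity in (6) gives $r\neq0$ and
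$$
\varphi(x)=-\frac x\pi\operatorname{Im}r=\frac{x|r|^2}{\pi\beta}\,Y\,Q(\omega(x)).
$$
The first identity in (6) gives $r\sim\beta z^{-3}$ at infinity, which yields the two integrals in (7). For $z<0$ we have $g_a<0$ and $u_i>0$, so the same identity gives $zr>0$. Letting $z\uparrow0$ proves the inequality for the atoms.

(iv) The arc is simple and meets the real axis only at its endpoints. On the resulting curve, $\zeta$ is finite and real. If there were no pole inside, the harmonic function $\operatorname{Im}\zeta$ would vanish there, and $\zeta$ would be constant. ∎

## Appendix B. Two Crossings and the Proof of Theorem 1

**Lemma 3 (Two crossings).** *There are numbers $0\le t_1<t_2$ such that, apart from finitely many points, $\varphi<0$ on $\mathcal S\cap(t_1,t_2)$ and $\varphi>0$ on the rest of $\mathcal S$. The set $\mathcal S$ meets both $(t_1,t_2)$ and $(t_2,\infty)$.*

*Proof.* Let $s(x)=Q(\omega(x))$ for $x\in\mathbb R$. This function is continuous and is positive near $\pm\infty$. Call a zero of $s$ *interior* if it lies in $\mathcal S$. At any other zero, $\omega(x)$ is a real root of $h'$, so there are at most two such zeros.

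**Step 1: an equation for interior zeros.** Put $M_1=q_1\sigma_1A$ and $M_2=q_2\sigma_2B$. Then $M_1+M_2=\beta+c$ and
$$
\xi(\omega)=\omega+1+\frac{M_1}{\omega-A}+\frac{M_2}{\omega-B},\qquad \operatorname{Im}\xi=Y(1-F),\qquad F:=\frac{M_1}{|\omega-A|^2}+\frac{M_2}{|\omega-B|^2}.
$$
Consider any $\omega$ with $Y>0$ and $Q(\omega)=0$. Then $h(\omega)$ is real, and the cubic $h-h(\omega)$ has the roots $\omega$, $\bar\omega$ and
$$
\tau=A+B-2X .
$$
The number $\tau$ determines $\omega$. Since it is the only real root and is simple,
$$
h'(\tau)>0,\qquad h(\tau')>h(\tau)\ \text{ for all }\tau'>\tau. \tag{9}
$$
Direct expansion shows that $Q(\omega)=0$ is equivalent to each of the equations
$$
|\omega-A|^2=\tau^2-B\tau+\beta,\qquad |\omega-B|^2=\tau^2-A\tau+\beta. \tag{10}
$$
Consequently,
$$
(1-F)\,|\omega-A|^2|\omega-B|^2=(\tau^2-B\tau-c)\,|\omega-B|^2-M_2(A-B)\tau. \tag{11}
$$

At an interior zero $x$, the identities (6) show that $r$ and $\xi$ are real, so $F=1$. This excludes $\tau=0$, where $F=(\beta+c)/\beta>1$. By (10),
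$$
\operatorname{Re}\frac1{\omega-A}=\frac{\beta/\tau-X}{|\omega-A|^2}-\frac1\tau,
$$
and likewise with $B$ in place of $A$. Summing with weights $M_1,M_2$ and using $F=1$ gives $\xi=1-c/\tau$. Therefore
$$
x=\Big(1-\frac c\tau\Big)\Big(1-\frac{\beta c_0}{h(\tau)}\Big). \tag{12}
$$

**Step 2: interior zeros with $\tau<0$.** By (10), $F$ is strictly increasing in $\tau$ on $(-\infty,0]$. So there is at most one such zero. Since $h(\tau)<0$, equation (12) places it at some $x>1$.

**Step 3: interior zeros with $\tau>0$.** By (11), such a zero has $\tau(\tau-B)\ge c$, and so $\tau>B$. By (10), $h(\tau)-\beta B=(\tau-B)|\omega-B|^2>0$. The right side of (11), divided by $\tau$, equals
$$
\big(h(\tau)-\beta B\big)\Big(1-\frac{c}{\tau(\tau-B)}\Big)-M_2(A-B). \tag{13}
$$
At the zero, the first factor is positive and the second is nonnegative. By (9), both factors have positive derivative there, and both are strictly larger at every larger $\tau$. Hence there is at most one such zero. Since $h(\tau)>\beta B\ge\beta c_0$, equation (12) places it at some $x<1$.

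We claim that $s$ passes from positive to negative at this zero. Because $\omega$ is a simple root of $h-h(\omega)$, we may use $h$ as a local holomorphic coordinate. Along real values of $h$,
$$
\operatorname{Im}\zeta=Y(1-F)(1-\beta c_0/h).
$$
By (9), (11) and (13), this has positive derivative at the zero. Thus $\operatorname{Im}(d\zeta/dh)>0$. Inverting gives $\frac{d}{dx}\operatorname{Im}h(\omega(x))<0$, which proves the claim.

**Step 4: the case of four sign changes.** We have shown that $s$ has at most four zeros. It is negative somewhere, because $\int\varphi=0$ and $\varphi$ vanishes at only finitely many points of the nonempty set $\mathcal S$. So $s$ changes sign two or four times. In the first case, take the two points of sign change as $t_1,t_2$, and replace $t_1$ by $0$ if it is negative.

Suppose instead that $s$ changes sign at $x_1<x_2<x_3<x_4$. We show that $\mathcal S$ does not meet $(x_1,x_2)$, so that $(t_1,t_2)=(x_3,x_4)$ works.

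In this case $h'$ has two real roots $\omega_-<\omega_+$, whose midpoint is $(A+B)/3$. The set $\{Q=0\}$ is a hyperbola with a left branch through $\omega_-$ and a right branch through $\omega_+$. Each branch bounds one unbounded convex component of $\{Q>0\}$.

The point $\omega(x_1)$ is on the left branch and $\omega(x_4)$ is on the right branch. The points $\omega(x_2)$ and $\omega(x_3)$ lie on a common branch. On the left branch $\tau>0$, so it carries at most two zeros of $s$. Therefore $\omega(x_2),\omega(x_3),\omega(x_4)$ are all on the right branch, and $\omega(x_1)=\omega_-$. The zero of Step 3 must be $x_3$, by the direction of its sign change. The zero of Step 2 is larger, so it is $x_4$. Hence $\omega(x_2)=\omega_+$.

At $x_3$ we have $B<\tau<(A+B)/3$, and (10) gives
$$
0<4Y^2=3\tau^2-2(A+B)\tau+4\beta-(A-B)^2 .
$$
The right side decreases in $\tau$ on $[B,(A+B)/3]$ and equals $4\beta-A^2$ at $\tau=B$. So $4\beta>A^2$. It follows that
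$$
Q(A)=\beta+A(A-B)>0,\qquad Q(B)=\beta-B(A-B)\ge\beta-A^2/4>0 .
$$
It also follows that the roots of $N+\beta$ are not real. Since $h$ vanishes at these roots, so does $Q$. Thus $\zeta$ has no finite pole in $\{Q<0\}$.

Both $\omega(x_1)$ and $\omega(x_2)$ are real, so a component of $\mathcal S$ that meets $(x_1,x_2)$ is contained in it. Its Jordan curve would lie in $\{Q\le0\}$. Both components of $\{Q>0\}$ are unbounded and hence outside the curve, so the inside would lie in $\{Q<0\}$. This contradicts Lemma 2(iv).

**Step 5: the upper two parts are nonempty.** The set $\mathcal S$ meets $(t_1,t_2)$ because $\int\varphi=0$. If it missed $(t_2,\infty)$, then $\int(x-t_1)\varphi\,dx\le0$, contrary to (7). ∎

**Proof of Theorem 1.** Let $T_a(t)=\int_t^\infty x\,\mu_a(dx)$, and let
$$
I_\kappa=\{t\ge0:\ pT_1(t)+(1-p)T_0(t)=\kappa\}.
$$
The functions $T_a$ are continuous and nonincreasing. So $I_\kappa$ is a compact interval in $(0,\infty)$, possibly a single point, and each $T_a$ is constant on it. Call the two values $\bar\nu_1(\kappa)$ and $\bar\nu_0(\kappa)$.

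The measures $x\mu_a(dx)$ have no atoms. Lemma 1 therefore gives $\nu_j=T_1(\ell_G)+o(1)$ uniformly over $j\in S$, and $\nu_j=T_0(\ell_G)+o(1)$ uniformly over $j\notin S$. Also $m^{-1}\sum_j\nu_j=\kappa+O(1/m)$. Hence all limit points of $\ell_G$ lie in $I_\kappa$, and the communalities of the two groups converge uniformly to $\bar\nu_1(\kappa)$ and $\bar\nu_0(\kappa)$. The difference is
$$
\Phi(\kappa)=\bar\nu_1(\kappa)-\bar\nu_0(\kappa)=\int_t^\infty\varphi\,dx,\qquad t\in I_\kappa .
$$

This function is continuous and tends to zero at both ends of $(0,1)$. As $\kappa$ increases, $t$ moves down through $\mathcal S$. By Lemma 3, $\Phi$ first increases strictly and then decreases strictly. It has a final strictly increasing piece exactly when $\mathcal S$ meets $(0,t_1)$. In that case it has one zero $\kappa^*\in(0,1)$, with $\Phi>0$ before it and $\Phi<0$ after it. Otherwise $\Phi>0$ on $(0,1)$, and we set $\kappa^*=1$. ∎

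We record the criterion
$$
\kappa^*<1\iff\mathcal S\cap(0,t_1)\ne\emptyset. \tag{14}
$$

## Appendix C. Proof of Theorem 2

**Part (a).** Here $c<1$ and $\sigma_2>0$. For $z<0$, equation (4) gives
$$
q_1u_1+q_2u_2=1-c+z(c_1g_1+c_0g_0)\ge1-c .
$$
Hence $-1/g_0\ge1-c$ and $-1/g_1\ge\sigma_2(1-c)$. Both transforms stay bounded as $z\uparrow0$, so neither measure has an atom at zero. Therefore $\int\varphi(x)x^{-1}dx=0$.

If $\mathcal S$ missed $(0,t_1)$, Lemma 3 would give $\int(x^{-1}-t_2^{-1})\varphi\,dx<0$. But this integral is zero. So (14) gives $\kappa^*<1$.

For later use, we note that $\inf\mathcal S>0$ in this case. By (6), $g_1$ is a rational function of $\omega$, and it is finite and nonzero at $\omega(0)$. We have $\zeta=(1+\chi)/g_1$, and $\chi'<0$ on the real line away from its poles. So $\omega(0)$ is a simple zero of $\zeta$, and $\omega(x)$ is real for all $x$ near zero.

**Part (b).** When $\rho=1$ we have $B=c_0$, $M_2=0$ and $M_1=A=y+c_0=\beta+c$. By (10) and (11), an interior zero with $\tau>0$ must satisfy
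$$
\tau=\frac{c_0+\sqrt{c_0^2+4c}}2,\qquad X=A-\frac{y+\tau}2,\qquad Y^2=A-\frac{(y+\tau)^2}4. \tag{15}
$$
Inequality (2) says exactly that this value of $Y^2$ is positive.

Suppose (2) holds, and let $\omega_0=X+iY$ with $Y>0$ be given by (15). Then $Q(\omega_0)=0$, $F=1$ and $h(\omega_0)>\beta c_0$. So $\zeta(\omega_0)$ is real. We check that $\omega_0$ lies on the curve $\omega(\mathbb R)$.

For $\omega'$ near $\omega_0$, define
$$
r=\frac{\beta}{h(\omega')-\beta c_0},\qquad g_1=\frac{1+c_0r}{\omega'},\qquad g_0=g_1-r,
$$
and define $u_1,u_2$ by (8). Reversing the algebra of Lemma 2(i) shows that these solve (4) at $z=\zeta(\omega')$. At $\omega_0$ we have $r>0$, so $\operatorname{Im}g_0$ and $\operatorname{Im}g_1$ are negative there and nearby. Since $\zeta$ is an open map, there are points $\omega'\to\omega_0$ with $\operatorname{Im}\zeta(\omega')>0$. The uniqueness in Lemma 1 gives $\omega'=\omega(\zeta(\omega'))$, and hence $\omega_0=\omega(\zeta(\omega_0))$.

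By Step 3 of Lemma 3, $\varphi$ changes from positive to negative at the point $\zeta(\omega_0)\in\mathcal S$. So $\mathcal S$ meets $(0,t_1)$, and $\kappa^*<1$.

Now suppose (2) fails. Then no interior zero has $\tau>0$, so $s$ has at most three zeros and exactly two sign changes. At least one zero is not interior, so $h'$ has real roots $0<\omega_-\le\omega_+$. The curve $\omega(x)$ starts in the convex set
$$
\mathcal L=\{Q>0,\ X<\omega_-\},
$$
on whose boundary $\tau>0$. It can meet this boundary only at $\omega_-$. It therefore leaves $\mathcal L$ at a single time $x_1$ and does not return.

Just after $x_1$ we have $s<0$. If $\omega_-<\omega_+$, this holds because the two components of $\{Q>0\}$ have disjoint closures. If $\omega_-=\omega_+$, it holds because $s$ has only two zeros. Thus $t_1=\max\{x_1,0\}$.

The set $\mathcal L$ contains no pole of $\zeta$, for the following reasons.

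* The point $B$ is not a pole of $\chi$, and $A>(A+B)/3\ge\omega_-$.
* Non-real roots of $N+\beta$ have real part $(A+B)/2>\omega_-$.
* Real roots of $N+\beta$ are nonzero roots of $h$. They exceed $\omega_-$, because $h$ is strictly increasing on $(-\infty,\omega_-]$ and $h(0)=0$.

By Lemma 2(iv), $\mathcal S$ misses $(-\infty,x_1)$. So $\kappa^*=1$ by (14).

**Part (c).** As $C\to\infty$, the quantities $c_0,c_1,q_1$ tend to zero, while $c_1\sigma_1\to\rho y$ and $q_1\sigma_1\to\rho$. For large $\operatorname{Im}z$, the $u_i$ stay bounded, and (4) has the limit
$$
\frac1{g_0}=z-1,\qquad\frac1{g_1}=z-(1-\rho)-\frac{\rho}{1-\rho yg_1}.
$$
The second equation is the Marchenko–Pastur equation after an affine change of variable. Hence $\mu_0\to\delta_1$ and $\mu_1\to\mu_\infty$, where $\mu_\infty$ is the image of $\mathrm{MP}_y$ under $x\mapsto1-\rho+\rho x$. All these measures have mean one, so the measures $x\mu_a(dx)$ also converge weakly. Note that $\mu_\infty\{1\}=0$ and $\int_1^\infty x\,d\mu_\infty=\kappa_\infty$.

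Fix $\kappa\in(0,1)$ with $\kappa\ne\kappa_\infty$. Choose $t\in I_\kappa$ for each $C$, and pass to a subsequence along which $t\to t_\infty$.

* If $t_\infty>1$, then $\bar\nu_0\to0$, and so $\kappa<\lim\bar\nu_1\le\kappa_\infty$.
* If $t_\infty<1$, then $\bar\nu_0\to1$, and so $\kappa>\lim\bar\nu_1\ge\kappa_\infty$.
* If $t_\infty=1$, then $\bar\nu_1\to\kappa_\infty$.

In each case $(1-p)\Phi(\kappa)=\bar\nu_1-\kappa$ eventually has the sign of $\kappa_\infty-\kappa$. Theorem 1 now gives $\kappa^*\to\kappa_\infty$.

**Part (d).** The numbers $\hat c_a=c_a/\gamma$ and $\hat\beta=\beta/\gamma$ do not depend on $\gamma$. Rescale $\mu_a$ by $x\mapsto(x-1)/\sqrt\gamma$. Expanding $u_i$ in (4) shows that any limits $\hat g_a$ of the rescaled transforms satisfy
$$
\frac1{\hat g_0}=z-\hat c_1\hat g_1-\hat c_0\hat g_0,\qquad\frac1{\hat g_1}=z-(\hat c_1+\hat\beta)\hat g_1-\hat c_0\hat g_0 .
$$
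The contraction argument of Lemma 1 gives uniqueness. Since $\hat g_a\sim1/z$, the rescaled measures converge to probability measures, and uniqueness shows that these are symmetric. Taking imaginary parts gives $|\hat g_a|^2\le1/\hat c_a$, so the limits have bounded densities. It follows that $\Phi$ converges pointwise to a function $\Phi_0$, the difference of the two limiting tail probabilities at the upper $\kappa$-quantile of their mixture. By symmetry, $\Phi_0(1-\kappa)=-\Phi_0(\kappa)$.

With $\omega=1/\hat g_1=X+iY$ and $\hat r=\hat g_1-\hat g_0$, the limiting system becomes
$$
\hat r=\frac{\hat\beta}{\omega^3+\hat\beta\omega},\qquad z=\omega+\frac{\hat c_0+\hat c_1+\hat\beta}{\omega}-\hat c_0\hat r .
$$
Suppose the boundary values at a real point have equal nonzero imaginary parts. Then $\hat r$ is real, so $3X^2-Y^2+\hat\beta=0$ and $X^2+Y^2=\hat c_0+\hat c_1+\hat\beta$. This allows at most two real points. Thus the two densities differ almost everywhere on the set where their mixture is positive, and $\Phi_0$ is constant on no interval.

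If $\kappa^*\to\kappa_0$ along a subsequence, then $\Phi_0\ge0$ to the left of $\kappa_0$ and $\Phi_0\le0$ to the right. By antisymmetry, $\Phi_0$ vanishes between $\kappa_0$ and $1-\kappa_0$. Hence $\kappa_0=1/2$. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 3.** (a) Let $f$ be continuous and convex, and let $l$ be the affine function that agrees with $f$ at $t_1$ and $t_2$. The two measures have equal mass and equal mean, so
$$
\int f\,d(\mu_1-\mu_0)=\int(f-l)\,d(\mu_1-\mu_0).
$$
We have $f\le l$ on $[t_1,t_2]$ and $f\ge l$ elsewhere. By Lemma 3 and the last part of (7), the right side is nonnegative. It is positive unless $f=l$ on the open set $\mathcal S$. For strictly convex $f$ this cannot happen, and Lemma 1 proves the second claim.

For the first claim, note that $\nu_j^{(1)}=[(R-\ell_GI)_+]_{jj}$. Every subsequence has a further subsequence along which $\ell_G\to t\in I_\kappa$. Since $0<\kappa<1$, the set $\mathcal S$ contains intervals on both sides of $t$. So $f(x)=(x-t)_+$ is not affine on $\mathcal S$, and the limiting gap is positive.

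(b) Along a subsequence with $\ell_G\to t\in I_\kappa$, the shared score minus the personalized score converges uniformly to
$$
\int_{(t,\infty)}(x-\theta t)\,d(\mu_1-\mu_0)=-\int_{[0,t]}(x-\theta t)\,d(\mu_1-\mu_0).
$$
By the proof of Theorem 2(a), there are no atoms at zero, and $x_0=\inf\mathcal S$ satisfies $0<x_0<t_1$. For $\kappa$ close to one, every $t\in I_\kappa$ satisfies $\theta t<x_0<t<t_1$. Lemma 3 then makes the displayed quantity strictly negative. ∎

**Proof of Proposition 4.** In this proof, $o(1)$ refers to the almost sure limit $m\to\infty$ followed by $C\to\infty$.

Let $E_0$ be the matrix with columns $\boldsymbol\varepsilon_{0j}$, $j\in S$. Let $R_\infty$ be block diagonal, with block $(1-\rho)I+\rho E_0^\top E_0/d$ on $S$ and the identity on the complement. Expand $Z^\top Z/D$. The second fact in Appendix A bounds the error in the term that is quadratic in the client-specific vectors by $O(C^{-1/2})$. Applied to $E_0$ and to the matrix with columns $C^{-1/2}\sum_{k\ge1}\boldsymbol\varepsilon_{kj}$, it bounds the cross terms by $O(C^{-1/2})$ as well. Hence $\|R-R_\infty\|=o(1)$. By Lemma 1 and the proof of Theorem 2(c), the spectral measure of $R_\infty$ at a shared coordinate converges to $\mu_\infty$, uniformly over these coordinates.

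Since $y\le1$, the measure $\mu_\infty$ has no atoms and has positive density in the interior of its support. By the condition on $\kappa$, there is a unique $t_0<1$ in this interior with
$$
p\int_{t_0}^\infty x\,d\mu_\infty+1-p=\kappa .
$$
Put $\phi=\mu_\infty([0,t_0])$ and $\psi_1=\int_0^{t_0}x\,d\mu_\infty$, so that $0<\psi_1<\phi t_0$. Then $\ell_G=t_0+o(1)$ and $(m-G)/m=p\phi+o(1)$.

Let $J$ be the coordinate projection onto $S$. Set $\psi_0=0$ and $\psi_{n+1}=\psi_1+(1-\phi)\psi_n$, so that $\psi_1\le\psi_{n+1}<t_0$. We show by induction that $\|\Psi_n-\psi_nJ\|=o(1)$. This is clear for $n=0$.

If it holds for $n$, then $R-\Psi_n$ is within $o(1)$ of $R_\infty-\psi_nJ$ in operator norm. Its $G$th eigenvalue therefore tends to $t_0-\psi_n\in(0,1)$. Neither of the two limiting coordinate measures has an atom at this point. Approximating the cutoff by continuous functions from above and below gives, uniformly in $j$,
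$$
(L_n)_{jj}=\begin{cases}1+o(1),&j\notin S,\\[2pt] \displaystyle\int_{t_0}^\infty(x-\psi_n)\,d\mu_\infty+o(1)=1-\psi_{n+1}+o(1),&j\in S.\end{cases}
$$
This completes the induction. Since $\psi_{n+1}\ge\psi_1>0$, the scores are reversed for all large $C$. ∎

## References

O. Ajanki, L. Erdős and T. Krüger. Singularities of solutions to quadratic vector equations on the complex upper half-plane. *Communications on Pure and Applied Mathematics*, 70, 2017.

M. G. Arivazhagan, V. Aggarwal, A. K. Singh and S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818, 2019.

F. Benaych-Georges and R. Couillet. Spectral analysis of the Gram matrix of mixture models. *ESAIM: Probability and Statistics*, 20, 2016.

X. Chen, T. Du, C. Xu, F. Zhuang, L. Zhong, G.-M. Muntean and E. Diao. FedOBP: Federated optimal brain personalization through cloud-edge element-wise decoupling. arXiv:2604.16574, 2026.

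L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.

W. Hachem, P. Loubaton and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability*, 17, 2007.

H. H. Harman. *Modern Factor Analysis*. University of Chicago Press, 1976.

A. Kammoun and R. Couillet. Covariance discriminative power of kernel clustering methods. *Electronic Journal of Statistics*, 17, 2023.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

G. Lerman, M. B. McCoy, J. A. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15, 2015.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1, 1967.

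B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Mishchenko, R. Islamov, E. Gorbunov and S. Horváth. Partially personalized federated learning: Breaking the curse of data heterogeneity. arXiv:2305.18285, 2023.

M. Rahmani and G. K. Atia. Coherence Pursuit: Fast, simple, and robust principal component analysis. *IEEE Transactions on Signal Processing*, 65, 2017.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 61, 1999.

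R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

F. Wang, H. Tang and Y. Li. Factor-assisted federated learning for personalized optimization with heterogeneous data. arXiv:2312.04281, 2023.
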